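# Phase-aware Training Learns Gaussian Mixtures with Many Modes at a Dimension-Free, Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a flow-based generative model whose velocity field is a two-layer autoencoder fitted to $n$ samples in dimension $d\ge n$. For a Gaussian mixture with two opposite modes, statistical physics calculations predict that the number of samples need not grow with $d$. We prove this prediction and extend it to any number of modes. For $K$ separated modes with arbitrary weights, every near-minimizer of a phase-dependent denoising loss generates the mixture accurately. Once $n$ exceeds a polynomial in $K$, the normalized Wasserstein error with $O(K)$ hidden units is $\sqrt{K/n}$ up to powers of $\log n$, for every $d\ge n$. No estimator improves on $\sqrt{K/n}$. For the two-mode network and weight decay of earlier work, we obtain the rate $n^{-1/2}$ up to logarithms. With a modified sampler, we also give a dimension-free bound that needs no separation and covers infinite mixtures.

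## 1 Introduction

A flow-based generative model turns noise into data by following a velocity field that is learned by denoising (Albergo et al., 2023). Even the smallest useful denoiser has more than $d$ parameters. It is therefore natural to ask what such a model can learn from far fewer than $d$ samples.

Cui et al. (2024) examined this question for a balanced mixture of two Gaussians centered at $\pm\mu$. Aranguri and Insulla (2024), whose work is our starting point, treated unequal weights. They split generation into a short first phase, which selects the mode, and a second phase, which sets the variance. Their main conclusion (Result 3 and its corollary) is that the trained flow recovers the weight and the variance. It holds after three successive limits, in the dimension, the sample size and a dilation parameter. Both papers rely on a heuristic partition function calculation. The extension to more modes is raised, but not carried out, in Appendix E of Aranguri and Insulla.

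We give proofs at finite $n$ and $d$, with the following results.

- **Any number of modes (Theorem 1).** An autoencoder with $H\ge K$ hidden units learns any separated $K$-mode mixture, with an error whose leading term is $\sqrt{H/n}$ up to logarithms. The weights may be arbitrarily small, the centers may be linearly dependent, and the loss need only be minimized approximately.
- **The original estimator (Theorem 2).** For the network, loss and flow of Aranguri and Insulla, the error is $n^{-1/2}$ up to logarithms whenever $d\ge n^4$.
- **No separation (Theorem 3).** If the hidden layer is held at its value from the end of the first phase, a slower dimension-free rate holds without separation, including for infinite mixtures.
- **Optimality (Proposition 6).** Every estimator has worst-case error of order at least $\sqrt{K/n}$. This also corrects the $O(1/n)$ error stated for two modes in the earlier work.

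Theorems 1 and 3 replace weight decay with the regularization described in Section 3. As in the two papers above, we study minimizers of the loss and the continuous-time flow. We do not analyze gradient descent or discretization, and we neither use nor verify their exact finite-$n$ overlap equations.

## 2 Related Works

**Phases of generation.** Raya and Ambrogioni (2023), Biroli et al. (2024) and Li and Chen (2024) locate the window in which a trajectory commits to a mode. Aranguri et al. (2025) design schedules that resolve it. These analyses assume the exact score. Li et al. (2025) obtain nearly dimension-free step counts for Gaussian mixtures, given an accurate score.

**Trained autoencoders.** Besides the two papers discussed above, Cui et al. (2025) describe online SGD for a tied autoencoder in a high-dimensional limit. Klinger et al. (2026) study gradient flow on the population loss for mixtures with two or four modes. Neither gives a guarantee for a fixed dataset whose size is independent of $d$, and we know of no earlier proof of one in this setting.

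**Sample complexity.** The guarantees for Gaussian mixtures of Shah et al. (2023) and Gatmiry et al. (2024) use a sample size that grows with $d$. So do those of Yakovlev and Puchkin (2025) and Yakovlev (2026) for a low-dimensional law plus Gaussian noise. These works measure error on finer scales than ours. Dimension-free rates are classical for clustering (Biau et al., 2008). The question here is whether a flow trained by denoising attains them.

**Stability of the flow.** Huang et al. (2024) bound the total variation error of a probability flow by the method of characteristics, and control derivatives of the error by interpolation. We follow that strategy in the first phase, using Gaussian Sobolev norms to remove the factors of $d$. The second phase needs a different argument, since the mixture cannot be learned in total variation when $n\ll d$.

## 3 Background

**Data and flow-based generative model.** The samples $x^1,\dots,x^n$, with $n\ge3$, are drawn independently from
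$$\rho=\sum_{k=1}^K p_k\,\mathcal N(\mu_k,\sigma^2 I_d),\qquad |\mu_k|^2\le d. \tag{1}$$
The centers are *$\Delta$-separated* if $|\mu_k-\mu_l|\ge\Delta\sqrt d$ for $k\ne l$.

More generally, a *mixture of radius $q$* is the law of $\mu+\sigma z$. Here $z$ is standard Gaussian, and the independent random vector $\mu$ lies within $q\sqrt d$ of one of the centers. The label $s$ of a sample is the index of the first such center, and $p_k=\mathbb P(s=k)$. Model (1) is the case $q=0$. The learner does not see the labels.

Samples have norm of order $\sqrt d$, so we measure error by $\mathsf W=W_1/\sqrt d$, where $W_1$ is the Wasserstein distance. Given a denoiser $f_{\hat\theta_\tau}$ for each $\tau\in[0,1)$, we solve
$$\frac{d\hat X_\tau}{d\tau}=\frac{f_{\hat\theta_\tau}(\hat X_\tau)-\hat X_\tau}{1-\tau},\qquad \hat X_0\sim\mathcal N(0,I_d), \tag{2}$$
and call $\hat\rho$ the law of $\hat X_1$ given the dataset.

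**Network architecture.** We use a skip connection and a softmax layer of width $H\ge K$:
$$f_\theta(x)=cx+\sum_{j=1}^H u_jh_j(x),\qquad h_j(x)=\frac{e^{w_j\cdot x/\sqrt d+b_j}}{\sum_l e^{w_l\cdot x/\sqrt d+b_l}}. \tag{3}$$
The exact denoiser of (1) has this form, as exploited by Shah et al. (2023). Two units with opposite parameters give the network $cx+u\tanh(w\cdot x/\sqrt d+b)$ of Aranguri and Insulla.

**Separation into phases.** Following Aranguri and Insulla, fix $\kappa\ge1$ and put $\tau_1=\kappa/\sqrt d$. The first phase is $\tau\le\tau_1$ and the second is $\tau>\tau_1$. Their dilation gives each phase unit length. With one network per time and exact integration, this is only a change of clock, so we index by $\tau$. Their $\hat X_2$ is our $\hat X_1$.

**Loss function.** With $x^i_\tau=(1-\tau)x_0+\tau x^i$ and $x_0\sim\mathcal N(0,I_d)$, define
$$\hat{\mathcal R}_\tau=\sum_{i}\mathbb E_{x_0}|f_\theta(x_\tau^i)-x^i|^2,\qquad 
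\hat{\mathcal R}'_\tau=\sum_{i}\mathbb E_{x_0}\sum_j h_j(x^i_\tau)\,|cx^i_\tau+u_j-x^i|^2 .$$
We consider two procedures. In both, $\tau\mapsto\hat\theta_\tau$ may be any measurable choice.

*Weight-decay training* is the procedure of Aranguri and Insulla, with the noise averaged out. The centers are $\pm\mu$ with $|\mu|^2=d$, and the weights are $p$ and $1-p$ with $p\in(0,1)$. The tanh network minimizes $\hat{\mathcal R}_\tau+\frac\lambda2|u|^2+\frac\ell2|w|^2$ for fixed $\lambda,\ell>0$. We allow $b=\pm\infty$, so that the minimum is attained.

*Phase-aware training* uses network (3) and parameters $\kappa\ge1$, $A\ge1$ and $B\ge1+4/\sigma^2$. At all times it imposes $|u_j|\le B(1-\tau)\sqrt d$.

- In the first phase, it minimizes $\hat{\mathcal R}_\tau$ subject to $|w_j|\le4\kappa\sqrt d$.
- In the second phase, it minimizes $\hat{\mathcal R}'_\tau$ subject to $|w_j|\le A/\tau$.

Any feasible point whose loss is within $(1-\tau)^2Hd$ of the infimum is allowed.

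The loss $\hat{\mathcal R}'_\tau$ is the competitive loss of Jacobs et al. (1991). It adds to $\hat{\mathcal R}_\tau$ the variance of $u_j$ under $h$. For the tanh network this variance is $|u|^2(1-\tanh^2)$, the part of the penalty $|u|^2$ that rewards saturation.

**Normalization.** In the lemma, the propositions and the proofs, points of $\mathbb R^d$ are divided by $\sqrt d$. Then $\mathsf W$ becomes $W_1$, the centers become $m_k=\mu_k/\sqrt d$, the noise becomes $\xi\sim\mathcal N(0,I_d/d)$, and the logits become $w_j\cdot x+b_j$. Put
$$\alpha=1-\tau,\qquad a=\frac{c-1}{\alpha},\qquad \eta=1-a\tau,\qquad v_j=\frac{u_j}{\alpha\sqrt d},\qquad F=\sum_jv_jh_j .$$
The denoiser is $cx+\alpha F(x)$, and the velocity in (2) is $ax+F(x)$.

Write a uniformly chosen training point as $x=m_s+y$, and let $x_\tau=\alpha\xi+\tau x$. We use $\hat{\mathbb E}$ and $\hat{\mathbb P}$ for the average over this point and $\xi$, and $\|\cdot\|$ for the associated $L^2$ norm. We use $\bar{\mathbb E}$ for the same average with $y$ set to zero. Let
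$$\hat p_k=\hat{\mathbb P}(s=k),\qquad \hat\sigma=\|y\|,\qquad \gamma=\alpha^2+\hat\sigma^2\tau^2,\qquad a^*=\frac{\hat\sigma^2\tau-\alpha}{\gamma},\qquad \eta^*=1-a^*\tau=\frac\alpha\gamma .$$
Since $a^*=\dot\gamma/(2\gamma)$, this is the coefficient that produces the variance $\hat\sigma^2$.

Constants $C$ may change from line to line. They depend only on $(\sigma,B)$ under phase-aware training, and only on $(\sigma,p,\lambda,\ell)$ under weight decay. We set
$$\epsilon^2=H/n+q^2$$
and assume throughout that $n\le d$ and $\kappa\epsilon\le1/C$ for a large enough $C$. In particular, $n$ is large and $\tau_1\le\kappa\epsilon\le1/2$.

**Lemma 1 (Typical datasets).** *With probability at least $1-\frac1{2n}$,*
$$\|Py\|\le C\epsilon\ \text{ for every orthogonal projection } P \text{ of rank at most } 3H, \tag{4}$$
*and moreover $|\hat\sigma-\sigma|\le C\epsilon$ and $\sum_k|\hat p_k-p_k|\le C\epsilon\sqrt{\log n}$.*

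The proof is in Appendix A. We work on this event from now on.

## 4 Learning

The residuals $y$ have norm of order one, but (4) says that a narrow network sees very little of them. We use this to describe the trained network in each phase. The proofs are in Appendix B.

### 4.1 First Phase

Let $M(x)=\bar{\mathbb E}[m_s\mid x_\tau=x]$. This is a softmax layer with outputs $m_k$ and input weights $d\tau m_k/\alpha^2$. Let $\theta^*$ be the network with $a=a^*$ and $F=\eta^*M$. Here and below, spare units are used as copies of existing ones, with the biases adjusted.

**Proposition 1 (Growth of the loss).** *Let $\mathcal L=\hat{\mathcal R}_\tau/(nd\alpha^2)$. For $\tau\le\tau_1$ and every $\theta$, with no constraint on its norm,*
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\frac1C\Big((a-a^*)^2+\|F-\eta M\|^2\Big)-C\kappa^2\epsilon^2 .$$

This inequality applies to all parameters at once, so no symmetry ansatz is needed to locate the minimizers.

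**Corollary 1 (Learned denoiser).** *Let $V=B$ under phase-aware training and $V=C\kappa$ under weight decay. For all $\tau\le\tau_1$, the trained network satisfies*
$$|v_j|\le V,\qquad |w_j|\le C\kappa\sqrt d,\qquad |c|\le C\kappa\epsilon,\qquad \bar{\mathbb E}|\alpha F-M|^2\le CV^2\kappa^2\epsilon^2 .$$

The function $M$ depends on the centers and their frequencies, and not on the variance.

### 4.2 Second Phase

The second phase lasts about $\frac12\log d$ on the clock $\log\tau$, so an instability could be amplified by a power of $d$. We therefore control $F$ on a whole neighborhood of each center. For $\delta\in(0,1]$, define
$$S_k=\{x:\ |w_j\cdot(x-\tau m_k)|\le\delta\tau|w_j|\ \text{ for all } j\},\qquad g_k(\tau)=\sup_{x\in S_k}|F(x)-\eta m_k| .$$

**Proposition 2 (Phase-aware training).** *Let $\Delta>0$ satisfy $A\Delta^2\ge4\log n$ and $\kappa\Delta\ge16\sqrt{\log n}$. For all $\tau>\tau_1$, we have $|a|\le C$ and $(a-a^*)^2\le C(A\epsilon^2+\Delta^2)$. If also the centers are $\Delta$-separated and $\kappa\ge A\log n$, then with $\delta=1/A$,*
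$$(a-a^*)^2+\sum_k\hat p_k\,g_k(\tau)^2\le CA^2\epsilon^2 .$$

**Proposition 3 (Weight-decay training).** *Let $d\ge n^4$, $\kappa=\log^4n$ and $\delta=\log^{-2}n$. Outside a further event of probability at most $\frac1{2n}$, for all $\tau>\tau_1$ and both modes $k$,*
$$|v_j|\le C,\qquad |a-a^*|\le\frac C{\sqrt n},\qquad \int_{\tau_1}^\tau g_k\le C\min\Big\{\frac\tau{\log^3n},\ \frac{\log n}{\sqrt n}\Big\}.$$

In both cases the skip connection learns the variance, while the hidden layer is nearly constant around the centers that carry most of the mass.

## 5 Generation

We now follow the flow through the two phases. The proofs are in Appendix C. Put $\vartheta=V\kappa^3\epsilon\log n$.

**Proposition 4 (The first phase selects the mode).** *The law of $\hat X_{\tau_1}$ is within $C\vartheta$ in total variation of the law of $(1-\tau_1)\xi+\tau_1m_s$, where $s\sim\hat p$.*

**Proposition 5 (The second phase keeps the mode).** *Suppose that $|a|,|v_j|\le C$ in the second phase and that $\delta\kappa\ge\log n$. There is a constant $C_*$ with the following property. Call mode $k$ stable if $\int_{\tau_1}^\tau g_k\le\delta\tau/C_*$ for all $\tau\in[\tau_1,1]$. Then*
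$$\mathsf W(\hat\rho,\rho)\le C\Big(\vartheta+\int_{\tau_1}^1\Big[|a-a^*|+\sum_k\hat p_kg_k\Big]d\tau+\sum_{k\text{ unstable}}\hat p_k\Big).$$

Together with Section 4, these give the main results.

**Theorem 1 (Any number of modes).** *Let $\rho$ be a mixture (1) with arbitrary weights and $\Delta$-separated centers, where $0<\Delta\le2$. Take $H\ge K$, $A=4\Delta^{-2}\log n$ and $\kappa=A\log n$, and suppose that $C\kappa^2H\le n\le d$. With probability at least $1-1/n$, every outcome of phase-aware training satisfies*
$$\mathsf W(\hat\rho,\rho)\le\frac{C\log^7n}{\Delta^8}\left(\sqrt{\frac Hn}+\min\{K,\log d\}\,\frac Hn\right).$$

The first term dominates once $n\ge H\min\{K,\log d\}^2$. Only a lower bound on the separation is needed. For instance, training with $\Delta=1/\log n$ eventually covers every fixed separation.

**Theorem 2 (The two-mode estimator with weight decay).** *Suppose that $n\ge C$ and $d\ge n^4$. With probability at least $1-1/n$, every outcome of weight-decay training satisfies*
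$$\mathsf W(\hat\rho,\rho)\le \frac{C\log^{17}n}{\sqrt n}.$$

We have not optimized the powers of the logarithm.

These bounds control both the weights and the variance. Consider the setting of Theorem 2, and project an optimal coupling. The law of $\mu\cdot\hat X_1/d$ is within $\mathsf W(\hat\rho,\rho)+\sigma/\sqrt d$ of $p\delta_1+(1-p)\delta_{-1}$ in $W_1$. For a uniformly random unit vector $e\perp\mu$, the law of $e\cdot\hat X_1$ is on average within $2\mathsf W(\hat\rho,\rho)$ of $\mathcal N(0,\sigma^2)$.

To remove separation, we change the sampler. Run (2) until $\tau_1$ and record $\tilde\mu=\sum_ju_jh_j(\hat X_{\tau_1})$. Then continue with the denoiser $c_\tau x+(1-\tau c_\tau)\tilde\mu$, where $c_\tau$ is the trained skip connection. Let $\tilde\rho$ be the law of the output.

**Theorem 3 (No separation).** *Let $\rho$ be any mixture of radius $q$ with $K\le H$ centers. Suppose that $n\le d$ and $\epsilon\le1/C$, and use phase-aware training with $\kappa=\epsilon^{-1/4}$ and $A=\kappa^2$. With probability at least $1-1/n$,*
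$$\mathsf W(\tilde\rho,\rho)\le C\,(H/n+q^2)^{1/8}\log n .$$

For example, suppose that $\mu/\sqrt d$ lies in a subset of the unit ball with covering numbers $O(q^{-k})$. Taking $q=n^{-1/(k+2)}$ gives error $O(n^{-1/(4k+8)}\log n)$ for all $d\ge n$. We do not claim that this exponent is optimal. The leading rates in Theorems 1 and 2 are optimal up to logarithms, for fixed $\Delta$ and $H=O(K)$.

**Proposition 6 (Lower bound).** *Let $2\le K\le n\le d$ and $d\ge C$. Fix unit vectors $m_1,\dots,m_K$ with pairwise nonpositive inner products. For every estimator $\check\rho$, even one that knows the centers and $\sigma$, there are weights $p_k\ge\frac1{2K}$ such that*
$$\mathbb E\min\{1,\mathsf W(\check\rho,\rho)\}\ge\frac1C\sqrt{\frac Kn}.$$

For centers $\pm\mu$, the proof uses only the projection on $\mu$. Hence the $O(1/n)$ error in Result 3 of Aranguri and Insulla cannot hold in mean, uniformly in $p$. Their derivation places the learned bias within $O(1/n)$ of its population value, whereas the observed frequency of a mode fluctuates by $n^{-1/2}$.

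## A Proof of Lemma 1

Each residual is $\sigma z^i/\sqrt d$ plus a vector of norm at most $q$. Let $Z$ be the $n\times d$ Gaussian matrix with rows $z^i$. Its operator norm exceeds $3\sqrt d$ with probability at most $e^{-d/2}$. Otherwise $\|Py\|\le q+3\sigma\sqrt{\operatorname{rank}(P)/n}$ for every $P$, which is (4).

The variable $|Z|_{\rm HS}^2/(nd)$ has mean $1$ and variance $2/(nd)$. By Chebyshev's inequality, $|\hat\sigma-\sigma|\le q+3\sigma/\sqrt n$ except with probability $2/(9d)$.

Finally, $\sum_k|\hat p_k-p_k|$ has mean at most $\sqrt{K/n}$. By McDiarmid's inequality, it exceeds its mean by $2\sqrt{\log n/n}$ with probability at most $n^{-2}$. The three failure probabilities sum to at most $\frac1{2n}$. ∎

In particular $\sigma/2\le\hat\sigma\le2\sigma$. Since $\gamma\ge\hat\sigma^2/(1+\hat\sigma^2)$, we have
$$1/C\le\gamma\le C,\qquad |a^*|\le C,\qquad \alpha/C\le\eta^*\le B\alpha,$$
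where under weight decay we read $B=1+4/\sigma^2$.

## B Proofs of learning results

### B.1 Two preliminary estimates

We have $\mathcal L=\|ax_\tau+F(x_\tau)-(x-\xi)\|^2=\|D+N\|^2$, where
$$D=F(x_\tau)-\eta m_s,\qquad N=(1+a\alpha)\xi-\eta y .$$
Completing the square in $\|N\|^2=(1+a\alpha)^2+\hat\sigma^2(1-a\tau)^2$ gives
$$\mathcal L=\hat\sigma^2/\gamma+\gamma(a-a^*)^2+\|D\|^2+2\hat{\mathbb E}[D\cdot N]. \tag{5}$$

Let $P$ project onto the span of all the $v_j$, $w_j$ and $m_k$. Then $D=PD$. By (4) and $\|P\xi\|^2\le3H/d$, we have $\|PN\|\le C(1+|a|)\epsilon$. So the last term of (5) is at most $\frac12\|D\|^2+C(1+a^2)\epsilon^2$ in absolute value. As $\epsilon$ is small,
$$\tfrac1C(a-a^*)^2+\tfrac12\|D\|^2-C\epsilon^2\ \le\ \mathcal L-\hat\sigma^2/\gamma\ \le\ C(a-a^*)^2+\tfrac32\|D\|^2+C\epsilon^2 . \tag{6}$$

Next let $\tau\ge\tau_1$ and write $x_\tau=\tau(m_s+\zeta)$, with $\zeta=y+\alpha\xi/\tau$. Take at most $H$ unit vectors $e_j$, which may depend on $s$ but lie in a fixed subspace of dimension at most $3H$. If $\delta\kappa\ge4\sqrt{\log n}$, then Markov's inequality with (4) and a Gaussian tail bound give
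$$\hat{\mathbb P}\Big(\max_j|e_j\cdot\zeta|>\delta\Big)\le\frac{C\epsilon^2}{\delta^2}+2He^{-\delta^2\kappa^2/8}\le C\epsilon^2(1+\delta^{-2}). \tag{7}$$

### B.2 First phase

**Proof of Proposition 1.** Fix $\theta$ and take $P$ as above. Both $F$ and $M$ depend on their input only through $P$.

Given the training index, $Px_\tau$ is Gaussian with covariance $\alpha^2P/d$. Its mean is $\tau m_s+\tau Py$ under $\hat{\mathbb E}$ and $\tau m_s$ under $\bar{\mathbb E}$. Let $\hat\pi$ and $\bar\pi$ be the two laws of $(s,Px_\tau)$. By data processing,
$$\mathrm{KL}(\hat\pi\,\|\,\bar\pi)\le\frac{d\tau^2}{2\alpha^2}\|Py\|^2\le C\kappa^2\epsilon^2 . \tag{8}$$

Put $M'=\hat{\mathbb E}[m_s\mid Px_\tau]$. Since $|m_k|\le1$, the distance $|M-M'|$ is at most the $\ell^1$ distance between the two conditional laws of $s$. Pinsker's inequality and the chain rule for (8) give $\|M-M'\|\le C\kappa\epsilon$. The function $e=F-\eta M$ depends only on $Px_\tau$, so
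$$\big|\hat{\mathbb E}[e\cdot(M-m_s)]\big|=\big|\hat{\mathbb E}[e\cdot(M-M')]\big|\le C\kappa\epsilon\|e\| .$$

Substituting $D=e+\eta(M-m_s)$ in (5) yields
$$\mathcal L=\hat\sigma^2/\gamma+\gamma(a-a^*)^2+\|e\|^2+2\eta\hat{\mathbb E}[e\cdot(M-m_s)]+2\hat{\mathbb E}[e\cdot PN]+Q(a),$$
where
$$Q(a)=\eta^2\|M-m_s\|^2+2\eta\hat{\mathbb E}[(M-m_s)\cdot N].$$
The function $Q$ is a quadratic polynomial in $a$ that does not depend on $F$. The vector $M-m_s$ is bounded by $2$ and lies in the span of the centers. Hence the linear and quadratic coefficients of $Q$ are at most $C(\tau+\epsilon)\le C\kappa\epsilon$ in absolute value.

At $\theta^*$ we have $e=0$. With $t=|a-a^*|$, it follows that
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\gamma t^2+\|e\|^2-C\kappa\epsilon(1+t)(t+\|e\|).$$
Since $\kappa\epsilon$ is small, Young's inequality finishes the proof. ∎

**Proof of Corollary 1.** Under phase-aware training, $\theta^*$ is feasible and the tolerance on $\mathcal L$ is $H/n\le\epsilon^2$. The bounds on $v_j$ and $w_j$ are the constraints.

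Under weight decay, write $F=v\tanh(w\cdot x+b)$. The normalized objective is
$$J=\mathcal L+\Lambda|v|^2+\Gamma|w|^2,\qquad \Lambda=\frac\lambda{2n},\qquad \Gamma=\frac\ell{2nd\alpha^2}. \tag{9}$$
Here $\theta^*$ is a tanh network with penalty at most $C\kappa^2/n$. By Proposition 1, the minimizer also has penalty at most $C\kappa^2/n$. This gives $|v|\le C\kappa$ and $|w|\le C\kappa\sqrt d$.

In both cases, Proposition 1 gives $|a-a^*|+\|e\|\le C\kappa\epsilon$. The bound on $c$ follows from $c=\hat\sigma^2\tau/\gamma+\alpha(a-a^*)$. Also $\alpha F-M=\alpha e+(\alpha\eta-1)M$ with $|\alpha\eta-1|\le C\tau$, so $\|\alpha F-M\|\le C\kappa\epsilon$.

To pass to $\bar{\mathbb E}$, use the inequality $\bar\pi\le2\hat\pi+2(\sqrt{\bar\pi}-\sqrt{\hat\pi})^2$ between densities. The integral of the last square is at most the divergence in (8), and $|\alpha F-M|\le V+1$. ∎

### B.3 Second phase with phase-aware training

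**Proof of Proposition 2.** Define
$$G(\theta)=\hat{\mathbb E}\sum_jh_j|v_j-\eta m_s|^2=\|D\|^2+\hat{\mathbb E}\sum_jh_j|v_j-F|^2 .$$
The normalized objective is $\mathcal L+G-\|D\|^2$.

Consider the feasible network $\theta^\circ$ with $a=a^*$, $v_j=\eta^*m_j$ and $h^\circ_j(x)\propto\exp(-\frac A2|x/\tau-m_j|^2)$. Its input weights are $Am_j/\tau$, and
$$\log\frac{h^\circ_j(x_\tau)}{h^\circ_s(x_\tau)}=-\frac A2|m_j-m_s|^2+A\,\zeta\cdot(m_j-m_s).$$
Apply (7) with threshold $\Delta/4$ to the directions of the vectors $m_j-m_s$. Outside an event of probability $CA\epsilon^2$, every $j$ with $|m_j-m_s|\ge\Delta$ has $h^\circ_j\le e^{-A\Delta^2/4}\le1/n$. Therefore
$$\hat{\mathbb E}\sum_jh^\circ_j|m_j-m_s|^2\le\min\{4,\ CA\epsilon^2+\Delta^2\}, \tag{10}$$
and the term $\Delta^2$ is absent if the centers are $\Delta$-separated.

Comparing the trained network with $\theta^\circ$ through (6) gives
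$$(a-a^*)^2+G(\hat\theta_\tau)\le C\big(G(\theta^\circ)+\epsilon^2\big).$$
With (10), this proves the claims on $a$. In the separated case it also gives $G(\hat\theta_\tau)\le CA\epsilon^2$.

Now let $\delta=1/A$. Each logit varies by at most $2$ over $S_k$, so each $h_j$ varies by a factor of at most $e^4$. If $x_\tau\in S_s$, Jensen's inequality gives
$$g_s^2\le e^4\sum_jh_j(x_\tau)|v_j-\eta m_s|^2 .$$
By (7), $\hat{\mathbb P}(x_\tau\notin S_s)\le CA^2\epsilon^2$, and always $g_s\le C$. Taking $\hat{\mathbb E}$ proves the last claim. ∎

### B.4 Second phase with weight decay

**Proof of Proposition 3.** Here $s=\pm1$, $m_s=sm$ with $|m|=1$, and $\epsilon^2=2/n$. Write $F=v\phi$ with $\phi=\tanh(w\cdot x_\tau+b)$. Put $\hat m=\hat{\mathbb E}[sx]$. Lemma 1 gives $|\hat m-m|\le C/\sqrt n$ and $\hat p_\pm\ge1/C$.

The vectors $s^ix^i$ are independent with law $\mathcal N(m,\sigma^2I_d/d)$. Their deviations from $\hat m$ are thus independent of $\hat m$. By Gaussian tail bounds, with probability at least $1-\frac1{2n}$ every training point satisfies
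$$|m\cdot y|\le\tfrac14,\qquad |\hat m\cdot(sx-\hat m)|\le|\hat m|\,\frac{\log d}{\sqrt d}. \tag{11}$$

*Step 1: a competitor.* Let $r=\tau\sqrt d\ge\kappa$, $A=\log(nr^2)$ and $\phi^\circ=\tanh(A\,m\cdot x_\tau/\tau)$. By (11), $s\,m\cdot x_\tau/\tau\ge1/2$ except with probability $e^{-r^2/32}$. Hence
$$\|\phi^\circ-s\|\le2e^{-A}+2e^{-r^2/64}\le\frac C{nr^2}. \tag{12}$$
The penalty in (9) on the input weight of $\phi^\circ$ is $\Gamma A^2/\tau^2=\ell A^2/(2n\alpha^2r^2)$.

If $\alpha\ge n^{-1/2}$, this penalty is at most $C/n$. Indeed, $A\le Cr$ when $\tau\le1/2$, while $\alpha r\ge d^{3/8}/2$ and $A\le2\log d$ when $\tau\ge1/2$. In this case, compare the minimizer with the network $(a^*,\eta^*m,\phi^\circ)$. If $\alpha<n^{-1/2}$, compare it instead with $a=a^*$ and $v=w=0$, for which $\|D\|=\eta^*\le C/\sqrt n$. In both cases, (6) gives
$$(a-a^*)^2+\|D\|^2+\Lambda|v|^2\le C/n . \tag{13}$$
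This proves the bounds on $a$ and $v$, and shows that $g_k\le C$.

*Step 2: saturation.* Assume that $\alpha\ge\log n/\sqrt n$. Then $\eta\ge\alpha/C$ by (13). Fix the trained value of $a$ and put $T=\eta x-(1+a\alpha)\xi$, so that $\mathcal L=\|v\phi-T\|^2$.

Write $sT=t_0+\tilde N$ with $t_0=\eta\hat m$. The vector $\tilde N=\eta(sx-\hat m)-(1+a\alpha)s\xi$ is centered. By (4), its covariance has operator norm at most $C/n$. Define
$$\psi=\hat{\mathbb E}[s\phi],\qquad \nu=\|s\phi-\psi\|^2,\qquad t_1=\hat{\mathbb E}[s\phi\tilde N].$$
Changing the signs of $v,w,b$ together, we may assume that $\psi\in[0,1]$. Minimizing (9) over $v$ shows that
$$J\ge\|T\|^2-\frac{|\psi t_0+t_1|^2}{\psi^2+\nu+\Lambda}+\Gamma|w|^2 . \tag{14}$$

We bound $t_1$ in two ways. First, $t_1=\hat{\mathbb E}[(s\phi-\psi)\tilde N]$, so $|t_1|^2\le C\nu/n$. Second, $t_1=-\hat{\mathbb E}[(1-s\phi)\tilde N]$ with $0\le1-s\phi\le2$. Using (11) and the Gaussian tail of $\hat m\cdot\xi$, we get
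$$|t_0\cdot t_1|\le C|t_0|\Big((1-\psi)\frac{\log d}{\sqrt d}+d^{-3}\Big).$$
Now $|t_0|\ge\log n/(C\sqrt n)$ and $\log d/\sqrt d\le4\log n/n^2$. For large $n$, the two bounds give
$$|\psi t_0+t_1|^2\le|t_0|^2\Big(\psi^2+\frac\nu2+\frac\Lambda4(1-\psi^2)\Big)+Cd^{-3}.$$
Since $\Lambda\le1$, the denominator in (14) lies in $[\Lambda,2]$ and is at least
$$(1+\Lambda)\Big(\psi^2+\frac\nu2+\frac\Lambda2(1-\psi^2)\Big).$$
Therefore
$$J\ge\|T\|^2-\frac{|t_0|^2}{1+\Lambda}+\frac\Lambda8|t_0|^2(1-\psi)+\Gamma|w|^2-Cnd^{-3}.$$

On the other hand, by (12), the network $(a,\,t_0/(1+\Lambda),\,\phi^\circ)$ has objective at most
$$\|T\|^2-\frac{|t_0|^2}{1+\Lambda}+\frac C{nr^2}+\frac{\Gamma A^2}{\tau^2}.$$
Both $nd^{-3}$ and $1/(nr^2)$ are at most $C\Gamma A^2/\tau^2$. Minimality thus yields
$$\tau|w|\le CA,\qquad 1-\psi\le\frac{CA^2}{\alpha^4r^2}. \tag{15}$$

*Step 3: the sets $S_k$.* Continue to assume that $\alpha\ge\log n/\sqrt n$, and fix $k=\pm1$. By (7), $\hat{\mathbb P}(s=k,\ x_\tau\in S_k)\ge1/C$. So some point of $S_k$ has $1-k\phi\le C(1-\psi)$.

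Since $A\le3\log n\log r$, the argument of $\tanh$ varies over $S_k$ by at most $2\delta\tau|w|\le\frac14\log r$. The inequality $1-\tanh(t-t')\le e^{2|t'|}(1-\tanh t)$ then gives $1-k\phi\le C(1-\psi)\sqrt r$ on all of $S_k$. Also $|v-\eta m|\le\|D\|+|v|(1-\psi)$. By (13) and (15),
$$g_k\le Cn^{-1/2}+CA^2\alpha^{-4}r^{-3/2}.$$

It remains to integrate over three ranges.

- For $\tau\le1/2$, the last term is at most $Cr^{-5/4}\log^2n\le C\log^{-3}n$. Its integral in $\tau$ is at most $C\log^2n/\sqrt d$.
- For $\tau\ge1/2$ and $\alpha\ge\log n/\sqrt n$, it is at most $Cn^2d^{-3/4}\log^2d\le Cn^{-1/2}$.
- The remaining interval lies in $[1/2,1]$ and has length $\log n/\sqrt n$. On it, $g_k\le C$.

Adding these contributions gives both bounds on $\int_{\tau_1}^\tau g_k$. ∎

## C Proofs for generation

By Section 4, the trained $a$ and $v_j$ are bounded in $\tau$. So are the $w_j$, by the constraints or, under weight decay, by comparison with $\theta=0$. The velocity is therefore measurable in time, smooth and uniformly Lipschitz in space, and generates a flow of diffeomorphisms up to $\tau=1$.

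### C.1 First phase

**Proof of Proposition 4.** Change variables to $Y=\sqrt d\,\hat X_\tau/\alpha$ and $r=\sqrt d\,\tau/\alpha$. The first phase becomes $0\le r\le r_1$ with $r_1\le2\kappa$. The flow becomes $dY/dr=f$ with $Y_0\sim\mathcal N(0,I_d)$, where $f=cx+\alpha F$ is viewed as a function of $Y$.

Let $\pi_r$ be the density of $z+rm_s$, with $z$ standard Gaussian and $s\sim\hat p$. It satisfies $\partial_r\pi_r+\nabla\cdot(\pi_rM)=0$. Put $\mathcal E=f-M$, and let $\Phi_r$ be the learned flow. Liouville's formula gives
$$\frac d{dr}\big[\pi_r(\Phi_r)\det\nabla\Phi_r\big]=\big[\nabla\cdot(\pi_r\mathcal E)\big](\Phi_r)\det\nabla\Phi_r .$$
The density $\pi'_r$ of $Y_r$ satisfies $\pi'_r(\Phi_r)\det\nabla\Phi_r=\pi_0$. Integrating in time and space, we obtain
$$\|\pi'_{r_1}-\pi_{r_1}\|_{L^1}\le\int_0^{r_1}\|\nabla\cdot(\pi_r\mathcal E)\|_{L^1}\,dr . \tag{16}$$

Write $\mathbb E_k$ for the expectation at $Y=z+rm_k$. Gaussian integration by parts gives
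$$\mathbb E_k(\nabla\cdot\mathcal E-z\cdot\mathcal E)^2=\mathbb E_k|\mathcal E|^2+\mathbb E_k\operatorname{tr}\big((\nabla\mathcal E)^2\big).$$
Hence
$$\|\nabla\cdot(\pi_r\mathcal E)\|_{L^1}^2\le\sum_k\hat p_k\,\mathbb E_k\big[|\mathcal E|^2+|\nabla\mathcal E|_{\rm HS}^2\big]. \tag{17}$$

To bound the gradient, we first bound high derivatives. Consider a softmax layer with outputs $v_j$ of norm at most $V$ and input weights $\omega_j$ of norm at most $\omega$. Let $j_1,j_2,\dots$ be independent indices with law $h$. Since $\nabla h_j=h_j(\omega_j-\sum_lh_l\omega_l)$, induction on $L$ shows that the $L$-th derivative of the layer is
$$\mathbb E\Big[v_{j_1}\otimes\bigotimes_{t=1}^L\sum_{i\le t}(\omega_{j_i}-\omega_{j_{t+1}})\Big].$$
Its Hilbert–Schmidt norm is at most $V\,L!\,(2\omega)^L$.

In the variable $Y$, both $\alpha F$ and $M$ are such layers, with $\omega=C\kappa\ge1$. Take $L=\lceil\log n\rceil\ge2$. The skip connection has zero $L$-th derivative, so
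$$|\nabla^L\mathcal E|_{\rm HS}\le2V(2L\omega)^L .$$

Let $\beta_j$ be the squared norm of the degree-$j$ Hermite component of $z\mapsto\mathcal E(z+rm_k)$. For every $l$,
$$\mathbb E_k|\nabla^l\mathcal E|^2_{\rm HS}=\sum_jj(j-1)\cdots(j-l+1)\,\beta_j .$$
Split the sum for $l=1$ at $j_*=8e^2L^2\omega^2\ge2L$. For $j>j_*$ we have $j(j-1)\cdots(j-L+1)\ge j(j_*/2)^{L-1}$. Therefore
$$\mathbb E_k|\nabla\mathcal E|_{\rm HS}^2\le j_*\,\mathbb E_k|\mathcal E|^2+(2/j_*)^{L-1}\,4V^2(2L\omega)^{2L}=j_*\big(\mathbb E_k|\mathcal E|^2+2V^2e^{-2L}\big).$$

Corollary 1 and $\bar{\mathbb E}|x_\tau|^2\le1$ give $\sum_k\hat p_k\mathbb E_k|\mathcal E|^2\le CV^2\kappa^2\epsilon^2$. By (17), the integrand in (16) is at most $CV\kappa^2\epsilon\log n$. Since $r_1\le2\kappa$, the proposition follows. ∎

### C.2 Second phase

**Proof of Proposition 5.** Let $\Psi$ be the flow map from $\tau_1$ to $1$. It satisfies $|\Psi(x)|\le C(1+|x|)$. Likewise $|\hat X_{\tau_1}|\le C(1+V\tau_1+|\hat X_0|)$, and $V\tau_1\le\vartheta$.

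By Proposition 4, we can couple $\hat X_{\tau_1}$ and $x'=(1-\tau_1)\xi+\tau_1m_s$ so that they differ with probability at most $C\vartheta$. Both $\hat X_0$ and $\xi$ have law $\mathcal N(0,I_d/d)$, and $\mathbb E\big||\xi|-1\big|\le\sqrt{2/d}$. It follows that $\mathbb E|\hat X_1-\Psi(x')|\le C\vartheta$. By Lemma 1, the law of $m_s+\hat\sigma\xi$ is within $C\epsilon\sqrt{\log n}$ of $\rho$. Thus
$$\mathsf W(\hat\rho,\rho)\le C\vartheta+\mathbb E|\Psi(x')-m_s-\hat\sigma\xi| . \tag{18}$$

Let $\chi_\tau=(1-\tau_1)\exp\int_{\tau_1}^\tau a$. Since $a^*=\dot\gamma/(2\gamma)$, we have $\exp\int_{\tau_1}^1a^*=\hat\sigma/\sqrt{\gamma(\tau_1)}$. Therefore
$$|\chi_1-\hat\sigma|\le C\tau_1+C\int_{\tau_1}^1|a-a^*| . \tag{19}$$

Condition on $s=k$, and let $X_\tau$ be the trajectory that starts from $x'$. Put $\Xi_\tau=X_\tau-\chi_\tau\xi-\tau m_k$. Then
$$\Xi_{\tau_1}=0,\qquad \dot\Xi=a\,\Xi+F(X)-\eta m_k .$$
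In particular, $|\Xi_1|\le C$ always.

Let $I_\tau$ be the indicator that $|\chi_\tau w_j\cdot\xi|>\delta\tau|w_j|/2$ for some $j$, and put $\mathcal I=\int_{\tau_1}^1I_\tau\,d\tau/\tau$. Since $\delta\kappa\ge\log n$ and $H\le n$,
$$\mathbb E\,\mathcal I\le2H\int_1^\infty e^{-(t\log n)^2/C}\,\frac{dt}t\le\frac C{n^2}.$$
If $|\Xi_\tau|\le\delta\tau/2$ and $I_\tau=0$, then $X_\tau\in S_k$. So, up to the first time at which $|\Xi_\tau|=\delta\tau/2$, variation of constants gives
$$|\Xi_\tau|\le C_1\Big(\int_{\tau_1}^\tau g_k+\tau\,\mathcal I\Big) \tag{20}$$
for a constant $C_1$.

Take $C_*=8C_1$. If $k$ is stable and $\mathcal I\le\delta/C_*$, the right side of (20) is at most $\delta\tau/4$. By continuity that first time never occurs, and (20) holds at $\tau=1$. Since $\delta\ge1/\kappa\ge1/n$, Markov's inequality gives $\mathbb P(\mathcal I>\delta/C_*)\le C/n$. For stable $k$, we conclude that
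$$\mathbb E|\Xi_1|\le C\int_{\tau_1}^1g_k+\frac Cn .$$

Finally, $\Psi(x')-m_k-\hat\sigma\xi=\Xi_1+(\chi_1-\hat\sigma)\xi$. Average over $k$, using $|\Xi_1|\le C$ for the unstable modes, and apply (18) and (19). ∎

### C.3 Proofs of Theorems 1–3

**Proof of Theorem 1.** Propositions 2 and 5 apply with $\delta=1/A$. Define
$$\Theta_k=\min\Big\{\sup_{\tau>\tau_1} g_k^2,\ \int_{\tau_1}^1g_k^2\,\frac{d\tau}\tau\Big\}.$$
Using the supremum or the Cauchy–Schwarz inequality, we have $\int_{\tau_1}^\tau g_k\le\tau\sqrt{\Theta_k}$. An unstable mode thus has $\Theta_k>(C_*A)^{-2}$.

Proposition 2 gives $\hat p_k\sup_\tau g_k^2\le CA^2\epsilon^2$ for each $k$. It also gives $\sum_k\hat p_k\int g_k^2\,d\tau/\tau\le CA^2\epsilon^2\log d$. Hence
$$\sum_k\hat p_k\Theta_k\le CA^2\epsilon^2\min\{K,\log d\}.$$
By Markov's inequality and Proposition 5,
$$\mathsf W(\hat\rho,\rho)\le C\big(\kappa^3\epsilon\log n+A\epsilon+A^4\epsilon^2\min\{K,\log d\}\big).$$
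Substituting the values of $A$ and $\kappa$, with $\epsilon^2=H/n$, proves the theorem. ∎

**Proof of Theorem 2.** Weight-decay training and the flow (2) do not depend on $\kappa$, so we may take $\kappa$ and $\delta$ as in Proposition 3. For large $n$ we have $C\log^{-3}n\le\delta/C_*$, so both modes are stable. Proposition 5 bounds the error by
$$C\kappa^4\epsilon\log n+\frac{C\log n}{\sqrt n}\le \frac{C\log^{17}n}{\sqrt n}.\qquad∎$$

**Proof of Theorem 3.** The first part of Proposition 2 applies with $\Delta=16\sqrt{\log n}/\kappa$. It gives $|a|\le C$ and $|a-a^*|\le C(\kappa\epsilon+\Delta)$.

Let $\tilde m(x)=\alpha F(x)$, computed at time $\tau_1$. The modified velocity is $aX+\eta\tilde m$, so the second phase is the map
$$\Psi(x)=\tilde m(x)+\exp\Big(\int_{\tau_1}^1a\Big)\big(x-\tau_1\tilde m(x)\big).$$
This map satisfies $|\Psi(x)|\le C(1+|x|)$, so (18) holds for $\tilde\rho$. Moreover,
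$$\mathbb E|\Psi(x')-m_s-\hat\sigma\xi|\le C\,\bar{\mathbb E}|\tilde m-m_s|+|\chi_1-\hat\sigma| .$$

Corollary 1 gives $\bar{\mathbb E}|\tilde m-M|\le C\kappa\epsilon$. The derivation of (10) remains valid at $\tau=\tau_1$ with $y=0$. Since $M$ is the best predictor of $m_s$ in mean square, it follows that $\bar{\mathbb E}|M-m_s|^2\le C\kappa^2\epsilon^2+\Delta^2$. Together with (19), this gives
$$\mathsf W(\tilde\rho,\rho)\le C(\kappa^3\epsilon\log n+\Delta)\le C\epsilon^{1/4}\log n.\qquad∎$$

### C.4 Proof of Proposition 6

Let $\rho_p$ be the mixture with weights $p$. Given $p\ne p'$, put $I=\{k:p_k>p'_k\}$ and
$$\varphi(x)=\min\Big\{1,\ \max_{k\in I}(m_k\cdot x)_+\Big\}.$$
This function is $1$-Lipschitz. Under a mode in $I$, its mean is at least $1-\sigma/\sqrt d\ge3/4$. Under any other mode, its mean is at most $\sigma\sqrt{2\log(2K)/d}\le1/4$. Hence
$$\mathsf W(\rho_p,\rho_{p'})\ge\tfrac14|p-p'|_1. \tag{21}$$

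We finish with Assouad's argument. Let $t=\frac18\sqrt{K/n}$, and group the modes into $\lfloor K/2\rfloor$ pairs. Give each pair the weights $(1\pm t)/K$, in an independent and uniformly random order. A leftover mode gets weight $1/K$.

Reversing one pair changes the law of the dataset by at most $5nt^2/K=5/64$ in Kullback–Leibler divergence, and so by less than $1/2$ in total variation. Any estimate $\check p$ in this family therefore misorders each pair with probability at least $1/4$. Each such error costs $4t/K$, so $\mathbb E|\check p-p|_1\ge t/3$.

Choose $\check p$ in the family to minimize $\mathsf W(\check\rho,\rho_{\check p})$. By (21) and the triangle inequality, $|\check p-p|_1\le8\min\{1,\mathsf W(\check\rho,\rho_p)\}$. The claimed bound thus holds on average over the family, and hence for one of its members. ∎
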